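# One Layer of Random ReLU Filters Is Nearly Optimal for Gram Matrix Texture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Textures are often generated by matching the Gram matrix of a convolutional network, and one layer of random filters does this surprisingly well. For linear filters it is known that, once there are enough of them, random and pretrained weights impose the same constraints. We prove a quantitative counterpart for ReLU filters of any fixed size $d\ge3$. With high probability over $N$ random filters, any two textures with bounded patch densities and equal Gram matrices have patch statistics within $O(N^{-2/(d-1)}\log^6N)$ of each other in a Wasserstein-type distance. No network with $N$ channels and the same receptive field can guarantee better than order $N^{-2/(d-1)}$, whatever its depth and even if it is trained on the exemplar. After a vanishing amount of dither, the same exponent holds for all pairs of images. The proof rests on a new approximation theorem: up to logarithms, the pairwise products of $N$ random ReLU functions approximate Sobolev functions of order at most $3/2$ as well as the best linear space of dimension $N^2$.

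**Key Words:** Texture Generation, Gram Matrix, Random Weights, Approximation Rates

## I. Introduction

Gatys et al. [1] generate a texture by searching for an image whose Gram matrices, computed in a deep pretrained network, agree with those of an exemplar. He et al. [2] found that the training can be dropped. Ustyuzhaninov et al. [3] found that the depth can be dropped as well.

Mongia et al. [4] began a theory of these findings. They showed that, without a nonlinearity, sufficiently many filters fix the Fourier magnitudes of the image and nothing else, so it does not matter how the filters were obtained. In the ReLU case they showed that a one-dimensional signal is determined up to shifts when the filters are as long as the signal and their number tends to infinity. They left the general ReLU case and multiple layers open.

Their comparison of random and pretrained weights therefore remains to be made for the model that is actually used, with small filters and a ReLU. How much of a texture does the Gram matrix of $N$ random filters determine, and could a deeper or better trained network determine more?

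In Section III we show that every network with $N$ channels and a receptive field of $d$ pixels leaves an uncertainty of order $N^{-2/(d-1)}$ in the patch statistics. In Section IV we prove the main result, that one random layer attains this bound up to a power of $\log N$. The roughly $N^2/2$ Gram entries are built from only $N$ random vectors, yet they are nearly as informative as the best $N^2/2$ statistics one could design. Existing results on random features give half of this exponent, as we explain in Section V.

## II. Preliminaries

Fix a rectangular window $\Omega\subset\mathbb Z^2$ with $d\ge3$ pixels and put $D=d-1$. A *texture* is a stationary random field $X$ on $\mathbb Z^2$ with values in $[0,1]$. Its patch is $p=X|_\Omega\in[0,1]^d$, and we write $\rho_X$ for the density of $p$ when there is one. A finite image with circular convolution is a special case: extend it periodically and shift it uniformly at random. Expectations are then spatial averages.

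The filters $w_1,\dots,w_N\in\mathbb R^d$ are independent, with a common density that is bounded below on a ball centered at the origin. This covers Gaussian filters and the uniform filters of [3]. With $\sigma(s)=\max(s,0)$, the Gram matrix and the energy are
$$G^X_{ij}=\mathbb E\,\sigma(w_i\cdot p)\,\sigma(w_j\cdot p),\qquad \mathcal E(X,Y)=\|G^X-G^Y\|_F ,$$
where the expectation is over $p$.

A ReLU network without biases is positively homogeneous, so we separate the shape of a patch from its brightness. For $p\ne0$ let $z(p)=(p_1,\dots,p_D)/|p|_1$. This point lies in $B_1$, where $B_r$ denotes the closed ball of radius $r$ about the origin of $\mathbb R^D$. Define a measure $\mu_X$ on $B_1$ by
$$\int g\,d\mu_X=\mathbb E\big[\,|p|_1^2\,g(z(p))\big].$$
Every Gram entry of every bias-free ReLU network with receptive field $\Omega$, of any depth, equals $\int g\,d\mu_X$ for some Lipschitz $g$. We therefore compare textures by the bounded Lipschitz form of the Wasserstein distance,
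$$\operatorname{dist}(X,Y)=\sup\Big\{\int g\,d(\mu_X-\mu_Y):\ |g|\le1,\ \operatorname{Lip}(g)\le1\Big\}.$$

We have $w_i\cdot p=|p|_1\,\ell_i(z(p))$, where $w_i\mapsto\ell_i$ is a linear isomorphism from $\mathbb R^d$ onto the affine functions on $\mathbb R^D$. Hence
$$G^X_{ij}=\int\sigma(\ell_i)\sigma(\ell_j)\,d\mu_X. \tag{1}$$
If $\rho_X$ exists, a change of variables shows that $\mu_X$ has density
$$f_X(z)=\int_0^\infty s^{d+1}\rho_X\big(sz,\ s(1-z_1-\dots-z_D)\big)\,ds. \tag{2}$$
By Cauchy–Schwarz, $\|f_X-f_Y\|_2\le C\|\rho_X-\rho_Y\|_2$.

Positive constants $c,C$ depend only on $\Omega$ and the law of the filters, and may change from line to line. We assume that $N$ exceeds such a constant.

## III. A Limit for Arbitrary Weights and Depth

Let $\Omega^+$ be the union of the translates of $\Omega$ that meet $\Omega$. Call $X$ *$\beta$-nondegenerate* if, given the pixels in $\Omega^+\setminus\Omega$, the patch has a conditional density of at least $\beta>0$ on $[0,1]^d$. Every stationary Gibbs field with a bounded finite-range potential has this property for some $\beta$.

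**Theorem 1.** *Let $X$ be $\beta$-nondegenerate and let $\Phi:[0,1]^d\to\mathbb R^M$ be bounded and measurable. There is a texture $Y$ with $\rho_Y\le2\rho_X$ such that*
$$\mathbb E\,\Phi(Y|_\Omega)=\mathbb E\,\Phi(X|_\Omega)\qquad\text{and}\qquad\operatorname{dist}(X,Y)\ge c\beta M^{-1/D}.$$

*Proof.* We first find a perturbation of the patch density that $\Phi$ does not detect. Let $p^0=(\frac18,\frac14,\dots,\frac14)$. If $S\subset\{1,\dots,d\}$ is nonempty, then $p^0+\frac12\mathbf 1_S$ is not proportional to $p^0$. So there is an open ball $O\subset(0,\frac12)^d$ about $p^0$ with $z(O+\frac12\mathbf 1_S)\cap z(O)=\emptyset$ for every such $S$. Choose a cube $Q\subset\mathbb R^D$ and an interval $I$ such that the patches with shape in $Q$ and brightness $|p|_1$ in $I$ lie in $O$.

Place $2M$ disjoint balls of radius $r=cM^{-1/D}$ in $Q$. Let $\psi_1,\dots,\psi_{2M}$ be the radial tent functions of height one on these balls. For $a\in[-1,1]^{2M}$ put
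$$u^0_a(p)=\beta\,\mathbf 1_O(p)\,\mathbf 1_I(|p|_1)\sum_ja_j\psi_j(z(p)),\qquad u_a(p)=\sum_{S\subset\{1,\dots,d\}}(-1)^{|S|}u_a^0\big(p-\tfrac12\mathbf 1_S\big).$$
The terms of $u_a$ have disjoint supports, so $|u_a|\le\beta$. The integral of $u_a$ in any single coordinate is zero.

The condition $\int\Phi\,u_a=0$ consists of $M$ homogeneous linear equations in $a$. Take an extreme point $a$ of the section of the cube that they define. At least $M$ of its coordinates are $\pm1$. Write $u=u_a=u^+-u^-$.

Next we realize this perturbation by a stationary field. Choose $m=m(\Omega)$ so that the translates of $\Omega^+$ by $m\mathbb Z^2$ are disjoint, and shift this lattice uniformly at random. In each translate, let $p$ be the central patch and let $\rho$ be its conditional density given the rest of that translate. With probability $u^-(p)/\rho(p)$, replace $p$ by an independent sample from the density proportional to $u^+$. This changes the conditional density from $\rho$ to $\rho+u$.

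The resulting field $Y$ is stationary. A window meets at most one central patch. If it meets that patch only partly, its law is unchanged, because some coordinate of $u$ is integrated out. Thus $\rho_Y=\rho_X+m^{-2}u\le2\rho_X$, and $\Phi$ has the same mean for $X$ and $Y$.

Finally, $g=r\sum_ja_j\psi_j$ is admissible in the definition of $\operatorname{dist}$. By the choice of $O$, only the term $S=\emptyset$ contributes to its integral. Therefore
$$\int g\,d(\mu_Y-\mu_X)\ge c\beta\,r\sum_ja_j^2\,r^D\ge c\beta M^{-1/D}.\qquad\blacksquare$$

A Gram matrix with $N$ channels is the case $M=N(N+1)/2$, which gives the lower bound $c\beta N^{-2/D}$. The channels may be any bounded measurable functions of the patch, and they may depend on $X$. Matching only the means of the channels is the case $M=N$, which gives $c\beta N^{-1/D}$.

## IV. Random Weights Reach the Limit in the ReLU Case

A *Gram combination* of a finite family of affine functions is a sum $\sum c_{mm'}\sigma(m)\sigma(m')$ over pairs from the family. We allow complex coefficients and call $\sum|c_{mm'}|$ the *cost*. By (1), our task is to approximate test functions by Gram combinations of $\ell_1,\dots,\ell_N$.

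After a norm estimate, we construct Gram combinations supported in thin tubes. We assemble the tubes into plane waves, and the plane waves into arbitrary functions.

Let $\hat u$ be the unitary Fourier transform, and let $\|u\|_{H^s}^2=\int(1+|\xi|^2)^s|\hat u|^2$. A function with a kink along a hyperplane just fails to lie in $H^{3/2}$, so we work with
$$\|u\|=\|u\|_{H^t},\qquad t=\frac32-\frac1{\log N}.$$
Fix a smooth function $\chi$ that equals $1$ on $B_2$ and is supported in the interior of $B_3$. When the Laplacian $\Delta u$ is a finite measure, $|\Delta u|$ denotes its total variation.

**Theorem 2.** *If $u$ is Lipschitz and supported in $B_3$, and $\Delta u$ is a finite measure, then*
$$\|u\|^2\le C\log N\cdot\operatorname{Lip}(u)\,|\Delta u|.$$

*Proof.* Let $u_r$ be the Gaussian smoothing of $u$ with $\hat u_r=e^{-|\xi|^2/r^2}\hat u$. Then $\|u-u_r\|_\infty\le C\operatorname{Lip}(u)/r$, so
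$$\int|\xi|^2\big(1-e^{-|\xi|^2/r^2}\big)|\hat u|^2=-\int\overline{(u-u_r)}\;d(\Delta u)\le \frac Cr\operatorname{Lip}(u)|\Delta u|.$$
For $r\ge1$, the shell $r\le|\xi|\le2r$ thus contributes at most $Cr^{2t-3}\operatorname{Lip}(u)|\Delta u|$ to $\|u\|^2$. The sum of $r^{2t-3}$ over $r=1,2,4,\dots$ is at most $C\log N$. The region $|\xi|\le1$ is covered by the Poincaré inequality:
$$\|u\|_2^2\le C\|\nabla u\|_2^2\le C\|u\|_\infty|\Delta u|\le C\operatorname{Lip}(u)|\Delta u|.\qquad\blacksquare$$

We now set up the tubes. With $\zeta$ uniform on $[-1,1]$, define
$$\varphi(s)=\mathbb E\,\sigma(s-\zeta)-\sigma(s)=\tfrac14\sigma(1-|s|)^2,$$
$$\gamma(s)=\mathbb E\,\sigma(s-2\zeta)-\mathbb E\,\sigma(s-\zeta)=2\varphi(s/2)-\varphi(s).$$
Both functions are even, nonnegative and supported in $[-2,2]$. They satisfy
$$\int\varphi(s)e^{ixs}ds=\frac{1-(\sin x)/x}{x^2}\ge\frac c{1+x^2}\quad(x\in\mathbb R),\qquad \int\gamma(s)e^{ixs}ds\ge c\quad(|x|\le\tfrac12). \tag{3}$$

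Identify affine functions with their coefficient vectors, and let $\mathcal A\subset\mathbb R^{D+1}$ be the ball of radius $10$. Call a finite set $\mathcal H\subset\mathcal A$ *$(L,\delta)$-dense* if it meets every closed parallelepiped in $\mathcal A$ of volume at least $\delta^{D+1}L^{1-D}$. We always assume that $L\ge1$ and that $\delta$ is below a small constant.

**Theorem 3.** *Let $\mathcal H$ be $(L,\delta)$-dense and let $1\le q\le L$. Let $\ell(y)=\theta\cdot y-b$ and $\ell'(y)=\theta'\cdot y-b'$, where $\theta,\theta'$ are orthonormal and $|b|,|b'|\le5$. Put*
$$\Psi=q^{-2}\varphi(q\ell)\,\gamma(q\ell').$$
*There is a Gram combination $\tilde\Psi$ of $\mathcal H\cup\{\ell\}$, of cost at most $4$, such that $\chi\Psi$ and $\chi\tilde\Psi$ vanish outside the tube $T=\{|\ell|\le3/q,\ |\ell'|\le3/q\}$, and*
$$\operatorname{Lip}(\chi\tilde\Psi)\le\frac Cq,\qquad \operatorname{Lip}\big(\chi(\tilde\Psi-\Psi)\big)\le\frac{C\delta}q,\qquad |\Delta(\chi\tilde\Psi)|+|\Delta(\chi\Psi)|\le\frac C{q^2}.$$

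*Proof.* We have $\Psi=F_1F_2$, where
$$F_1=\mathbb E\,\sigma(\ell-\zeta/q)-\sigma(\ell),\qquad F_2=\mathbb E\,\sigma(\ell'-2\zeta/q)-\mathbb E\,\sigma(\ell'-\zeta/q).$$
Complete $\theta,\theta'$ to an orthonormal basis by $e_3,\dots,e_D$. The affine functions
$$\ell,\quad\ell',\quad 1/q,\quad e_3\cdot y/q,\quad\dots,\quad e_D\cdot y/q \tag{4}$$
form a basis of $\mathbb R^{D+1}$ with determinant $\pm q^{1-D}$. All of them are $O(1/q)$ on $T\cap B_3$. The first two are this small without being divided by $q$, and this saving is the source of the improved rate.

Let $a$ be one of the functions $\ell-s/q$ or $\ell'-s/q$ with $|s|\le2$. Consider the box centered at $a$ in which each coordinate in the basis (4) varies by at most $\delta$. The box lies in $\mathcal A$. Each of its $2^{D+1}$ closed orthants has volume $\delta^{D+1}q^{1-D}$, so we can pick a point of $\mathcal H$ in each.

No linear functional is positive on $m-a$ for all the chosen points $m$. Hence $a=\sum\lambda_mm$ is a convex combination of them. We make these choices by a fixed measurable rule. On $B_3$, each chosen point satisfies
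$$|m-a|\le\delta\big(|\ell|+|\ell'|+C/q\big). \tag{5}$$
Inside the three expectations defining $F_1$ and $F_2$, replace each $\sigma(a)$ by $\sum\lambda_m\sigma(m)$. Call the results $\tilde F_1,\tilde F_2$ and set $\tilde\Psi=\tilde F_1\tilde F_2$. This is a Gram combination of cost at most $4$. The replacement of $\sigma(a)$ is exact wherever all the $m$ have the sign of $a$.

*Support.* Take a point of $B_3$ with $|\ell|\ge\max(|\ell'|,3/q)$. For $a=\ell-s/q$ we have $|a|\ge|\ell|/3$, while (5) gives $|m-a|\le C\delta|\ell|$. The replacement is therefore exact, and $\tilde F_1=F_1=0$. In the same way $\tilde F_2=F_2=0$ where $|\ell'|\ge\max(|\ell|,3/q)$. These two cases cover $B_3\setminus T$.

*Lipschitz bounds.* On $T\cap B_3$, (5) gives $|m-a|\le C\delta/q$. Hence $|\tilde F_j-F_j|\le C\delta/q$ there. Near a given point of this set, the replacement is exact unless $|a|\le C\delta/q$ at that point. This exception has probability at most $C\delta$ over $\zeta$, and all the affine functions involved have bounded gradients. Thus $|\nabla\tilde F_j-\nabla F_j|\le C\delta$ almost everywhere on $T\cap B_3$. Since $|F_j|\le C/q$ and $|\nabla F_j|\le C$, the product rule gives both Lipschitz bounds.

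*Laplacians.* The measure $\Delta\tilde F_1$ is a combination, of bounded total weight, of surface measures on hyperplanes whose normals are within $C\delta$ of $\theta$. Each such hyperplane meets $B_3\cap\{|\ell'|\le3/q\}$ in area at most $C/q$. So $\Delta\tilde F_1$ has total variation at most $C/q$ on $T\cap B_3$, and likewise for $\Delta\tilde F_2$.

Expand $\Delta(\chi\tilde F_1\tilde F_2)$, which is supported in $T\cap B_3$. The terms $\chi\tilde F_2\Delta\tilde F_1$ and $\chi\tilde F_1\Delta\tilde F_2$ contribute at most $C/q^2$ on this set. The remaining terms are bounded functions on a set of volume at most $C/q^2$. The same argument applies to $\Psi$. $\blacksquare$

In Theorem 3 the kink of $\varphi$ is reproduced exactly, because $\ell$ itself belongs to the family. These exact kinks will carry frequencies much higher than $L$.

**Theorem 4.** *Let $\mathcal H$ be a fixed $(L,\delta)$-dense set. Let $\mathcal L$ consist of $n$ independent functions $\theta_i\cdot y-b_i$, with $(\theta_i,b_i)$ uniform on $S^{D-1}\times[-5,5]$. Suppose that $K\ge1$ and*
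$$L\le\delta n,\qquad K^D\le\delta\,nL^{D-1}. \tag{6}$$
*For $|\xi|\le K$ and $\lambda\in[1,2]$ there are Gram combinations $v_{\xi,\lambda}$ of $\mathcal H\cup\mathcal L$, of cost at most $CK^{D+3}$, whose errors $r_{\xi,\lambda}=\chi\cdot(e^{i\lambda\xi\cdot y}-v_{\xi,\lambda})$ satisfy*
$$\int_1^2\mathbb E\|r_{\xi,\lambda}\|^2\,d\lambda\le C\delta\log N\,(1+|\xi|)^3.$$

*Proof.* Write $\xi=|\xi|\omega$ with $|\omega|=1$, and put
$$k=\max(1,|\xi|),\qquad q=\min(k,L),\qquad\kappa=\lambda|\xi|\le2k.$$
Let $\mathcal C$ be the cap of unit vectors $\theta$ whose angle $\alpha$ with $\omega$ is at most $q/(4k)$. Its probability $\nu$ is at least $c(q/k)^{D-1}$. For almost every $\theta\in\mathcal C$ there is a unique unit vector $\theta'\perp\theta$ with $\omega=\theta\cos\alpha+\theta'\sin\alpha$.

Let $\Psi_{\theta,b,b'}$ and $\tilde\Psi_{\theta,b,b'}$ be the functions of Theorem 3 for this pair of directions. They do not depend on $\lambda$. Define
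$$U_{\theta,b}=\mathbf 1_{\mathcal C}(\theta)\int_{-5}^5e^{i\kappa(b\cos\alpha+b'\sin\alpha)}\,\tilde\Psi_{\theta,b,b'}\,db'.$$

Suppose for a moment that $\tilde\Psi$ is replaced by $\Psi$, and average over $(\theta,b)$. For $y\in B_3$ the integrals in $b$ and $b'$ can be extended to $\mathbb R$ without change. The average is therefore $Ze^{i\kappa\omega\cdot y}=Ze^{i\lambda\xi\cdot y}$, where
$$Z=\frac1{10q^4}\,\mathbb E_\theta\Big[\mathbf 1_{\mathcal C}\int\varphi(s)e^{is\kappa\cos\alpha/q}ds\int\gamma(s)e^{is\kappa\sin\alpha/q}ds\Big]\ge\frac{c\,\nu}{q^2k^2}. \tag{7}$$
The inequality follows from (3), since $\kappa\sin\alpha\le q/2$ and $q\le k$. We set
$$v=v_{\xi,\lambda}=\frac1{nZ}\sum_{i=1}^nU_{\theta_i,b_i}.$$
Its cost is at most $40/Z\le CK^{D+3}$. We bound the variance and the bias separately.

*Variance.* A given point lies in the tube of $\tilde\Psi_{\theta,b,b'}$ only for $b'$ in an interval of length $6/q$. Theorem 3 therefore gives $\operatorname{Lip}(\chi U_{\theta,b})\le Cq^{-2}$ and $|\Delta(\chi U_{\theta,b})|\le Cq^{-2}$. By independence, Theorem 2 and (7),
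$$\mathbb E\|\chi(v-\mathbb Ev)\|^2\le C\log N\,\frac{\nu q^{-4}}{nZ^2}\le C\log N\cdot k^3\,\frac{k^D}{nq^{D-1}}\le C\delta k^3\log N.$$
The last step uses the first condition of (6) when $q=k$, and the second when $q=L$.

*Bias.* Put $\Gamma_{\theta,b,b'}=\chi(\tilde\Psi_{\theta,b,b'}-\Psi_{\theta,b,b'})$ for $|b|,|b'|\le5$, and put it equal to zero otherwise. Substituting $s=b\cos\alpha+b'\sin\alpha$ for $b$ gives
$$\chi\cdot(\mathbb Ev-e^{i\lambda\xi\cdot y})=\frac1{10Z}\,\mathbb E_\theta\Big[\mathbf 1_{\mathcal C}\int_{-10}^{10}e^{i\kappa s}A_\theta(s)\,ds\Big],$$
where
$$A_\theta(s)=\frac1{\cos\alpha}\int_{-5}^5\Gamma_{\theta,\,(s-b'\sin\alpha)/\cos\alpha,\,b'}\;db'.$$
Again only an interval of $b'$ of length $6/q$ contributes at any one point. So $\operatorname{Lip}(A_\theta(s))\le C\delta q^{-2}$ and $|\Delta A_\theta(s)|\le Cq^{-2}$. By Theorem 2, $\|A_\theta(s)\|^2\le C\delta q^{-4}\log N$.

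The function $A_\theta$ does not depend on $\lambda$. We apply Plancherel's theorem for Hilbert space valued functions of $s$ when $|\xi|\ge1$, and Cauchy–Schwarz when $|\xi|<1$. In both cases
$$\int_1^2\Big\|\int_{-10}^{10} e^{i\lambda|\xi|s}A_\theta(s)\,ds\Big\|^2d\lambda\le\frac Ck\int_{-10}^{10}\|A_\theta(s)\|^2ds\le\frac{C\delta\log N}{kq^4}.$$
The bound (7) is uniform in $\lambda$. By Minkowski's inequality in $\theta$, the squared norm of the bias, integrated over $\lambda$, is at most
$$C\Big(\frac{q^2k^2}{\nu}\Big)^2\nu^2\,\frac{\delta\log N}{kq^4}=C\delta k^3\log N.\qquad\blacksquare$$

Theorem 4 concerns one wave at a time and holds on average. A generated texture depends on the filters, so we need a single event on which every test function is approximated.

**Theorem 5.** *Let $D\ge2$. Let $\ell_1,\dots,\ell_N$ be independent affine functions on $\mathbb R^D$ with a common density that is bounded below near zero, and let*
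$$K=N^{2/D}/\log^6N.$$
*With probability at least $1-1/N$, both of the following hold.*

*(a) Every $g\in H^t(\mathbb R^D)$ can be written on $B_1$ as $g=v+g_{\rm hi}$. Here $v$ is a Gram combination of $\ell_1,\dots,\ell_N$ of cost at most $N^C\|g\|$, the transform $\hat g_{\rm hi}$ vanishes on $B_K$, and $\|g_{\rm hi}\|\le2\|g\|$.*

*(b) For every $0\le s\le\frac32$ and every $g\in H^s(\mathbb R^D)$, some Gram combination $v$ of cost at most $N^C\|g\|_{H^s}$ satisfies*
$$\|g-v\|_{L^2(B_1)}\le CK^{-s}\|g\|_{H^s}.$$

*Proof.* Divide the functions into $J=\lceil4\log N\rceil$ batches of size $\lfloor N/J\rfloor$. With sufficiently small constants $c_1,c_2,c_3$, set
$$n=\Big\lfloor\frac{c_1N}{\log N}\Big\rfloor,\qquad\delta=\frac{c_2}{\log^2N},\qquad L^{D-1}=\frac{c_3\,n\,\delta^{D+1}}{\log N}.$$
Then $\delta nL^{D-1}$ has order $N^2/\log^{2D+7}N$, while $K^D=N^2/\log^{6D}N$. Also $1\le L\le L^{D-1}\le\delta n$. So (6) holds.

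*Step 1: extracting the two families.* For each batch, draw an independent uniform pair $(\tau,\lambda)\in B_1\times[1,2]$ and use the variable $y=(z+\tau)/\lambda$. As functions of $y$, the members of the batch have a density of at least $c$ on a fixed ball about zero, uniformly in $(\tau,\lambda)$. For a small constant $\epsilon$, their law therefore dominates a constant multiple of the sum of the following two laws:

- the law of $\epsilon m$, with $m$ uniform in $\mathcal A$;
- the law of $\epsilon'(\theta\cdot y-b)$, with $(\epsilon',\theta,b)$ uniform in $[\epsilon,2\epsilon]\times S^{D-1}\times[-5,5]$.

We may thus generate each member by first choosing among these two laws and a remainder law, with fixed positive probabilities. Except with probability $e^{-cn}$, the batch contains $n$ members of each of the two types. We remove the factors $\epsilon,\epsilon'$, which changes costs only by a constant. This gives a set $\mathcal H$ of $n$ uniform points of $\mathcal A$ and a family $\mathcal L$ as in Theorem 4. They are independent of each other and of $(\tau,\lambda)$.

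The $\varepsilon$-net theorem [5] says that, for a class of sets of bounded VC dimension, $C\varepsilon^{-1}\log(1/(\varepsilon\varepsilon_1))$ independent samples meet every set of probability at least $\varepsilon$, except with probability $\varepsilon_1$. Parallelepipeds in $\mathbb R^{D+1}$ form such a class. So for small $c_3$, the set $\mathcal H$ is $(L,\delta)$-dense except with probability $N^{-3}$.

From now on we condition on the types and on the sets $\mathcal H$, and assume that all these events occurred. The batches remain independent.

*Step 2: one batch.* Let $\mathcal B\subset H^t$ be the subspace of functions with Fourier transform supported in $B_K$. Define a bounded linear operator $R:\mathcal B\to H^t$ by
$$Rg(z)=(2\pi)^{-D/2}\int\hat g(\xi)\,e^{-i\xi\cdot\tau}\,r_{\xi,\lambda}\Big(\frac{z+\tau}\lambda\Big)\,d\xi.$$
For $z\in B_1$ we have $\chi(y)=1$ and $e^{-i\xi\cdot\tau}e^{i\lambda\xi\cdot y}=e^{i\xi\cdot z}$. Hence $g-Rg$ agrees on $B_1$ with a Gram combination of cost at most $CK^{D+3}\|\hat g\|_1\le N^C\|g\|$.

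Changing the variable from $z$ to $y$ changes the norm by a bounded factor, and $r_{\xi,\lambda}$ does not depend on $\tau$. We enlarge the average over $\tau\in B_1$ to an integral over $\mathbb R^D$ and apply Plancherel's theorem in $\tau$. With Theorem 4 this gives, for every fixed $g\in\mathcal B$,
$$\mathbb E\|Rg\|^2\le C\int|\hat g(\xi)|^2\int_1^2\mathbb E\|r_{\xi,\lambda}\|^2\,d\lambda\,d\xi\le\eta^2\|g\|^2,\qquad\eta^2=C\delta\log N. \tag{8}$$
Here we used that $(1+|\xi|)^{3-2t}\le C$ for $|\xi|\le N$. Choose $c_2$ so that $2\eta\sqrt J\le\frac14$.

*Step 3: all functions at once.* Let $R_j$ be the operator of the $j$th batch. Let $\Pi_j$ be the spectral projection of $R_j^*R_j$ for the interval $(4\eta^2,\infty)$. Since $\Pi_j\preceq R_j^*R_j/(4\eta^2)$, inequality (8) gives $\mathbb E\,\Pi_j\preceq\frac14I$.

Multiplication by $\chi$, as an operator from $\mathcal B$ to $H^t$, has squared Hilbert–Schmidt norm
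$$(2\pi)^{-D}\int_{B_K}\|\chi e^{i\xi\cdot z}\|^2(1+|\xi|^2)^{-t}\,d\xi\le CK^D.$$
Taking expectations over $\Pi_1,\Pi_2,\dots,\Pi_J$ in this order, we obtain
$$\mathbb E\|\chi\,\Pi_J\cdots\Pi_1\|_{\rm HS}^2\le C4^{-J}K^D\le CN^{-3}.$$
So, except with probability $CN^{-3}$, the operator $\chi\,\Pi_J\cdots\Pi_1$ has norm at most $\frac14$. The failure probabilities so far sum to less than $1/N$, and the rest of the proof is deterministic.

Given any $g\in\mathcal B$, put $g_0=g$, $g_j=\Pi_jg_{j-1}$ and $u_j=g_{j-1}-g_j$. Then
$$g=\sum_{j=1}^Ju_j+g_J,\qquad\sum_{j=1}^J\|u_j\|^2\le\|g\|^2,\qquad\|R_ju_j\|\le2\eta\|u_j\|.$$
Approximate $u_j$ using the $j$th batch. On $B_1$ we get
$$g=v+g',\qquad g'=\sum_jR_ju_j+\chi g_J,\qquad\|g'\|\le\big(2\eta\sqrt J+\tfrac14\big)\|g\|\le\tfrac12\|g\|, \tag{9}$$
where $v$ is a Gram combination of cost at most $N^C\|g\|$.

*Step 4: iteration.* Let $P$ be the Fourier projection onto $B_K$. Starting from $g^{(0)}=g\in H^t$, apply (9) to $Pg^{(i)}$. This gives $Pg^{(i)}=v^{(i)}+g^{(i+1)}$ on $B_1$, with $\|g^{(i+1)}\|\le\frac12\|g^{(i)}\|$. The series $v=\sum_iv^{(i)}$ and $g_{\rm hi}=\sum_i(I-P)g^{(i)}$ converge geometrically and prove (a).

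For (b), note that $K^{3/2-t}\le C$. Hence $\|Pg\|\le CK^{t-s}\|g\|_{H^s}$ for $0\le s\le\frac32$. Apply (a) to $Pg$. The $L^2(B_1)$ error is at most
$$\|(I-P)g\|_2+2K^{-t}\|Pg\|\le CK^{-s}\|g\|_{H^s}.\qquad\blacksquare$$

We now return to textures. A finite image has no patch density, so we also consider dithered Gram matrices. Fix a $C^\infty$ probability density on $\mathbb R$ supported in $[0,1]$. Let $X^h$ be obtained from $X$ by adding to each pixel $h$ times an independent sample from this density. The definitions of Section II apply unchanged to $X^h$. In particular, $G^{X^h}$ includes the average over the noise.

**Theorem 6.** *With probability at least $1-1/N$ over the filters, both of the following hold.*

*(a) For all textures $X,Y$ with square-integrable patch densities,*
$$\operatorname{dist}(X,Y)\le C\,\frac{\log^6N}{N^{2/(d-1)}}\,\|\rho_X-\rho_Y\|_2+N^C\,\mathcal E(X,Y).$$

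*(b) Let $0<\varepsilon<2/(d-1)$ and $h=N^{-2/(d-1)+\varepsilon}$. For all textures $X,Y$, including all finite images of all sizes,*
$$\operatorname{dist}(X,Y)\le C_\varepsilon\,h+N^C\,\mathcal E(X^h,Y^h).$$
*The constant $C_\varepsilon$ also depends on the noise density.*

*Proof.* Work on the event of Theorem 5. Let $g$ be admissible in the definition of $\operatorname{dist}$. Multiplying $g$ by $\chi$ does not change it on $B_1$, so we may assume $\|g\|_{H^1}\le C$. As in Step 4, on $B_1$ we can write $g=v+u$. Here $v$ has cost at most $N^C$, the transform $\hat u$ vanishes on $B_K$, and $\|u\|_2\le C/K$.

For (a), equation (1) gives $|\int v\,d(\mu_X-\mu_Y)|\le N^C\mathcal E(X,Y)$. The contribution of $u$ is at most $CK^{-1}\|f_X-f_Y\|_2\le CK^{-1}\|\rho_X-\rho_Y\|_2$.

For (b), the patch densities of $X^h$ and $Y^h$ are smooth on $\mathbb R^d$ and supported in $[0,2]^d$. Their derivatives of order $j$ are bounded by $C_jh^{-d-j}$. By (2), the function $f=f_{X^h}-f_{Y^h}$ is supported in $B_1$ and has $\|f\|_{H^j}\le C_jh^{-d-j}$. Since $u$ has no frequencies in $B_K$,
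$$\Big|\int uf\Big|\le\|u\|_2\,\|(I-P)f\|_2\le C_j(Kh)^{-j}h^{-d}.$$
As $Kh=N^\varepsilon/\log^6N$, this is at most $C_\varepsilon h$ for a sufficiently large $j=j(\varepsilon)$. The contribution of $v$ is at most $N^C\mathcal E(X^h,Y^h)$.

Finally, $p\mapsto|p|_1^2g(z(p))$ is $C$-Lipschitz on $[0,2]^d$. So removing the dither changes $\int g\,d\mu_{X^h}$ and $\int g\,d\mu_{Y^h}$ by at most $Ch$. $\blacksquare$

Theorems 1 and 6 together answer the question of the introduction.

**Corollary.** *Let the exemplar $X$ be $\beta$-nondegenerate with $\rho_X\le B$. For a network with receptive field $\Omega$ and $N$ channels in its Gram matrix, let $\mathcal V$ be the supremum of $\operatorname{dist}(X,Y)$ over textures $Y$ that have $\rho_Y\le2B$ and the same Gram matrix as $X$. Every such network, of any depth and with any weights, has*
$$\mathcal V\ge c\beta\,N^{-2/(d-1)}.$$
*One layer of random ReLU filters has, with probability at least $1-1/N$ and simultaneously for all exemplars,*
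$$\mathcal V\le CB\,N^{-2/(d-1)}\log^6N.$$

## V. Connections to Previous Work

The Corollary is a nonlinear, quantitative analogue of the equivalence between random and pretrained linear filters in [4]. In the linear case the information carried by the Gram matrix stops growing once the second-order statistics are fixed. With a ReLU it keeps growing, at a rate whose exponent is not improved by training or depth.

The closest results to Theorem 5 concern the linear span of $N$ features. Bach [6] analyzed this span for general random features. Liu, Mao and Xu [7] proved the $L^2$ rate $N^{-s/D}$ on $H^s$, for $s\le(D+3)/2$, with well-distributed ReLU features. They also treated random features, with a logarithmic loss. Fu and Wang [8] obtained the same exponent for sigmoidal features. The Kolmogorov $M$-width of the unit ball of $H^s$ in $L^2(B_1)$ has order $M^{-s/D}$ [9], so these rates cannot be improved for a linear span. Used in place of Theorem 5, they give only $N^{-1/D}$ in Theorem 6(a). Theorem 5 doubles the exponent for $s\le3/2$ and matches the width for $M=N^2$ up to logarithms. We know of no earlier rate of this order for products of random features.

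Li et al. [10] interpreted the Gram energy as a kernel discrepancy between feature distributions. Vayer and Gribonval [11] bounded Wasserstein distances by such discrepancies under regularity assumptions. Heitz et al. [12] argued that Gram matrices do not capture the full feature distribution, and they and Houdard et al. [13] use optimal transport losses instead. Our results measure how much is missed at the level of patches.

Several of our tools are standard. The family of bumps in Theorem 1 is the usual device for lower bounds on widths [9]. The variance estimate in Theorem 4 is Maurey's sampling argument, as used by Barron [14]. Passing a remainder to a fresh batch, as in Step 3 of Theorem 5, is in the spirit of the golfing scheme of Gross [15].

## VI. Discussion

For a fixed receptive field, one random ReLU layer constrains the patch statistics of a texture as tightly as any network with the same number of channels, up to logarithms. The use of the Gram matrix is essential. By Theorem 1, a model that matched only channel means would need about $N^2$ channels to reach the same accuracy.

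Color channels only enlarge $d$. If the filters have random biases, the same proofs apply with $z=p$, $D=d$ and no brightness weight. They then give the rate $N^{-2/d}$, up to logarithms, in the ordinary Wasserstein distance between patch distributions. Without biases it matters that pixel values are nonnegative. On all of $\mathbb R^d$, the odd part of $\sigma(w_i\cdot p)\sigma(w_j\cdot p)$ is $\frac14\big[(w_i\cdot p)|w_j\cdot p|+|w_i\cdot p|(w_j\cdot p)\big]$, and these functions span at most $dN$ dimensions.

The results have three limitations. First, they are asymptotic in $N$ for fixed $d$, and we have not controlled the constants for filters as large as those of [3]. The distance also treats all Lipschitz statistics alike, so training may still help with the particular statistics that matter to human vision. Second, Theorem 6 requires either a square-integrable patch density or dither. We have not proved the same rate for arbitrary undithered images. Third, the theorem applies to every texture of sufficiently small energy, including any local minimum of that kind, but it does not show that gradient descent reaches one.
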